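\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\P{{\bf P}}
\def\E{{\bf E}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Gaussian Fluctuations of the Rescaled Empirical Entropy\\
of a Chain of Infinite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gabrielli, Galves and Guiol (2003) gave a negative answer to a question of
Iosifescu. For a non-i.i.d.\ chain with exponential loss of memory, the
empirical entropy per symbol of blocks of small logarithmic length has no
Gaussian fluctuations around the entropy of the chain. We show that the
answer can be positive when memory is lost more slowly. For each
$0<\beta<2$ we construct an ergodic chain of infinite order, with continuity
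rates in $\ell^p$ for all $p>2$, for which a central limit theorem holds
with scaling $(\log n)^\beta$ and suitable block lengths $k(n)=o(\log n)$.
Here $n$ is the size of the sample. Both exponents $2$ are optimal among
non-i.i.d.\ processes on a finite alphabet, whatever the deterministic block
lengths. No scaling works for a chain with positive transition probabilities
and square summable continuity rates. No scaling of order $(\log n)^2$ or
larger works for any stationary ergodic process.
\end{abstract}

\section{Introduction}

Take $n$ consecutive symbols of a stationary process with entropy $h$.
Compute the entropy of the empirical distribution of the blocks of length
$k=k(n)$, and divide it by $k$. Can the difference between this rescaled
empirical entropy and $h$ be asymptotically normal when the symbols are not
independent?

For independent symbols, asymptotic normality goes back to Basharin (1959).
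Iosifescu (1965) treated chains of infinite order with $k$ fixed, the
centering being the true entropy per symbol of the blocks, and asked what
happens when $k$ grows. Gabrielli, Galves and Guiol (2003) studied this
question with the centering $h$, which is also the centering used throughout
the present paper. They proved that no scaling gives a Gaussian limit if the
chain is not i.i.d., loses memory exponentially fast, and
$\limsup k(n)/\log n<1/(2\log|A|)$, where $A$ is the alphabet. The
obstruction is a bias of order $1/k$.

Every non-i.i.d.\ process has a bias of at least this order, and a longer
memory tends to increase it. One might therefore expect the negative answer
to hold for all chains. Our main result is that it does not. For each
$0<\beta<2$ we construct a chain with positive and continuous transition
probabilities, and block lengths $k(n)=o(\log n)$, for which a central limit
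theorem around $h$ holds with scaling $(\log n)^\beta$. The chain is the only
stationary one with these transition probabilities, and its continuity rates
$\gamma_m$ are at most $m^{-1/2}$ times a power of $\log m$. When $\beta>1$
the error of the estimator is much smaller than $1/k$.

We also prove that the example cannot be improved in either exponent. If
$\sum\gamma_m^2<\infty$, or more generally if the process is $\phi$-mixing,
then outside the i.i.d.\ case no deterministic block lengths and no scaling
give a Gaussian limit. This removes from the earlier negative answer both the
exponential rate and the restriction on $k(n)$. For an arbitrary ergodic
non-i.i.d.\ process, a scaling $q(n)$ which gives a Gaussian limit must
satisfy $\liminf q(n)/(\log n)^2=0$. In particular $\sqrt n$ never works.

Consistency of the estimator with growing $k$ is due to Ornstein and Weiss
(1990). Later work on its fluctuations concerns large deviations (Chazottes
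and Gabrielli 2005) and concentration. Concentration bounds were obtained for
Gibbs measures by Chazottes and Maldonado (2011), under summability
conditions on the variations or oscillations by Chazottes, Gallo and
Takahashi (2023), and under a coupling from the past assumption by Santana
and Ferreira (2026). To our knowledge the 2003 theorem has remained the
strongest result on the question above.

Square summability is a known threshold for a different problem, the
uniqueness of the stationary chain. It is sufficient by Johansson and \"Oberg
(2003), and it cannot be replaced by $\ell^p$, $p>2$, by Berger, Hoffman and
Sidoravicius (2018). We borrow from the latter paper the device of passing a
sign from long scales to short ones through weakly biased majority votes,
scheduled by an auxiliary i.i.d.\ coordinate. Majority rules were used
earlier by Bramson and Kalikow (1993). Producing a Gaussian limit by
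superposing many slowly varying functions is in the spirit of Burton and
Denker (1987). For the negative results we adapt the doubling argument of
Ibragimov (1962) for variances of sums, and the block coupling of Johansson,
\"Oberg and Pollicott (2012).

The idea of the construction is as follows. The entropy produced at each step
is modulated by many slowly varying signs. Some of them are fair. Those which
stay frozen during the whole sample add up to the Gaussian term. The others
are rarely positive, and raise the entropy when they are. A typical sample
misses the slowest of these events, so it has slightly less entropy than $h$.
We choose $k(n)$ so that this deficit cancels the bias. Since $k$ is an
integer, the cancellation is only accurate to about $1/k-1/(k+1)$. This is
the origin of the barrier $(\log n)^2$, both in the example and in the
general bound.

Section \ref{defi} contains the definitions and statements. Section
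\ref{sjump} studies the effect of an increase of the block length. The
example is constructed in Section \ref{sex}, and the negative results are
proved in Section \ref{sneg}.

\section{Definitions and main results}\label{defi}

Let $X=(X_t)_{t\in\Z}$ be a stationary process with values in a finite
alphabet $A$, and write $X_s^t=(X_s,\dots,X_t)$. Let $\nu_k$ be the law of
$X_1^k$, and let $H$ denote Shannon entropy with natural logarithms. Put
$H_0=0$ and
\[
H_k=H(\nu_k),\qquad h_k=H_{k+1}-H_k,\qquad h=\lim_k h_k,\qquad
E_k=H_k-kh=\sum_{i=0}^{k-1}(h_i-h).
\]
The sequence $h_k$ is nonincreasing, so $E_k$ is nondecreasing. The number
$E_k$ is the mutual information between $X_1^k$ and $X_{-\infty}^0$. In
particular $E_1>0$ unless $X$ is i.i.d.

For $1\le k\le n$, let $\hat\nu_{k,n}$ be the empirical distribution of the
words $X_t^{t+k-1}$, $1\le t\le n-k+1$. We study
\[
T_{k,n}=\frac1k\hat H_{k,n}-h,\qquad\mbox{where}\quad
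\hat H_{k,n}=H(\hat\nu_{k,n}).
\]
All block lengths $k(n)$ and scalings $q(n)$ below are deterministic.

A {\sl kernel} $g$ assigns a probability $g(\cdot|x)$ on $A$ to each history
$x=x_{-\infty}^{-1}$. If $g>0$, its {\sl continuity rates} are
\[
\gamma_m=\sup\left\{\left|\frac{g(a|x)}{g(a|y)}-1\right| :
a\in A,\ x_{-m}^{-1}=y_{-m}^{-1}\right\},\qquad m\ge0 .
\]
We call $g$ {\sl regular} if $\inf g>0$ and $\gamma_m\to0$. A {\sl stationary
chain with kernel $g$} is a stationary process such that
$g(\cdot|X_{-\infty}^{-1})$ is the conditional law of $X_0$ given the past.
If $g$ is regular, such a chain satisfies conditions A, B and C of Gabrielli,
Galves and Guiol (2003), with the same $\gamma_m$. It has {\sl infinite
order} if all the $\gamma_m$ are positive.

A stationary process is {\sl $\phi$-mixing} if $\phi(m)\to0$, where
\[
\phi(m)=\sup\big\{|\P(B|C)-\P(B)| : B\in\sigma(X_{m+1}^\infty),\
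C\in\sigma(X_{-\infty}^0),\ \P(C)>0\big\}.
\]

We can now state the example and its converse.

\begin{theorem}\label{example}
Let $0<\beta<2$. On an alphabet $A$ with eight symbols there is a regular
kernel such that, for some constant $M$,
\begin{equation}\label{rate}
\gamma_m\le M\,\frac{(\log m)^{24}}{\sqrt m},\qquad m\ge2 ,
\end{equation}
and which has a unique stationary chain $X$. This chain is ergodic, is not
i.i.d., and has the following properties.

$\bullet$ There is a sequence $k(n)\to\infty$ with $k(n)=o(\log n)$ such that
\begin{equation}\label{cltex}
(\log n)^\beta\left(\frac1{k(n)}\hat H_{k(n),n}-h\right)
\stackrel{\cal D}{\to}{\cal N}(0,1).
\end{equation}

$\bullet$ If $\beta<1$, then (\ref{cltex}) holds for every sequence which
eventually satisfies $(\log n)^{\beta'}\le k(n)\le\alpha\log n$, for some
$\beta'>\beta$ and some $\alpha<1/\log|A|$.
\end{theorem}

\begin{theorem}\label{negative}
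Let $X$ be a stationary process on a finite alphabet which is not i.i.d. Let
$1\le k(n)\le n$ and $q(n)>0$ be arbitrary sequences, and consider the
statement
\begin{equation}\label{clt}
q(n)\left(\frac1{k(n)}\hat H_{k(n),n}-h\right)
\stackrel{\cal D}{\to}{\cal N}(0,1).
\end{equation}

$\bullet$ If $X$ is ergodic and (\ref{clt}) holds, then
$\displaystyle\liminf_{n\to\infty}q(n)/(\log n)^2=0$.

$\bullet$ If $X$ is $\phi$-mixing, then (\ref{clt}) is false.

$\bullet$ If $X$ is a chain with a regular kernel and
$\sum_m\gamma_m^2<\infty$, then (\ref{clt}) is false.
\end{theorem}

\noindent{\bf Remarks.} {\it
By the two theorems, the scaling $(\log n)^\beta$, $\beta>0$, occurs for some
ergodic non-i.i.d.\ process if and only if $\beta<2$. Likewise, the condition
$(\gamma_m)\in\ell^p$ excludes (\ref{clt}) for all non-i.i.d.\ chains with a
regular kernel if and only if $p\le2$. In particular the chain of Theorem
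\ref{example} has infinite order. With the block lengths of the first item,
it satisfies all the hypotheses of Theorem 2.2 of Gabrielli, Galves and Guiol
(2003) except the exponential loss of memory.

The block lengths in the first item of Theorem \ref{example} are adapted to
the chain, and we do not claim that they are monotone. The power $24$ has not
been optimized.

Ergodicity is needed in Theorem \ref{negative}. For $0<p<1/2$, a mixture of
the Bernoulli processes with parameters $p$ and $1-p$ satisfies (\ref{clt})
with $k(n)=1$ and $q(n)$ proportional to $\sqrt n$.}

\bigskip

Theorem \ref{negative} rests on the next result. It says that the estimator
drops by an amount of order at least $k^{-2}$ each time the block length
increases.

\begin{theorem}\label{jump}
Let $X$ be stationary, ergodic and not i.i.d. Let $1\le k(n)\le n$, write
$T_n=T_{k(n),n}$, and suppose that
\begin{equation}\label{signs}
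\liminf_n\P(T_n>0)>0\qquad\mbox{and}\qquad\liminf_n\P(T_n<0)>0 .
\end{equation}
Then $h>0$, $k(n)\to\infty$, and $k(n)\le(\log n)/h$ for all large $n$.
Moreover, there is $c>0$ such that
\[
\P\left(T_{n+1}\le T_n-\frac{c}{k(n)^2}\right)\to1
\]
as $n\to\infty$ in the infinite set ${\cal J}=\{n:k(n+1)>k(n)\}$.
\end{theorem}

In the proofs $M$ stands for a positive constant whose value may change, and
$f\asymp f'$ means $f/M\le f'\le Mf$. We write
${\sf H}(p)=-p\log p-(1-p)\log(1-p)$.

\section{Proof of Theorem \ref{jump}}\label{sjump}

We first record a standard continuity property of entropy, which is used in
all three proofs. Let $\omega(0)=0$, let $\omega(\tau)=\tau\log(e|A|/\tau)$
for $0<\tau\le1$, and let $\omega(\tau)=\omega(1)$ for $\tau>1$. This
function is nondecreasing and concave.

\begin{lemma}\label{fano}
The entropies of two laws on $A^k$ at total variation distance $\tau$ differ
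by at most $k\omega(\tau)$. If $k\le n/2$ and two samples of length $n$
differ in $D$ positions, then their values of $\hat H_{k,n}$ differ by at
most $k\omega(2D/n)$.
\end{lemma}

\begin{proof}
Let $Y,Y'$ be random words of length $k$ with $\P(Y_i\ne Y'_i)\le\tau$ for
every $i$. Fano's inequality gives
\[
H(Y)-H(Y')\le\sum_{i=1}^kH(Y_i|Y_i')\le k\omega(\tau),
\]
and the roles of $Y$ and $Y'$ can be exchanged. For the first assertion use a
maximal coupling. For the second, read both samples from the same uniformly
chosen position in $\{1,\dots,n-k+1\}$.
\end{proof}

If $h=0$ then $T_n\ge0$, which contradicts (\ref{signs}). Since
$\hat H_{k,n}\le\log n$, the event $T_n>0$ is empty when $k(n)>(\log n)/h$.
Hence $k(n)\le(\log n)/h$ for large $n$. If $k(n)=K$ along a subsequence,
then by the ergodic theorem $T_n\to E_K/K>0$ almost surely along it, again
contradicting (\ref{signs}). Thus $k(n)\to\infty$ and $\cal J$ is infinite.

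Take a large $n\in{\cal J}$ and put $k=k(n)$, $k'=k(n+1)$. Let $\mu$ be the
stationary law obtained by repeating $X_1^n$ periodically and choosing the
origin uniformly, and let $F(i)$ be the entropy of its $i$-marginal $\mu_i$.
The total variation distances from $\mu_k$ to $\hat\nu_{k,n}$ and from
$\mu_{k'}$ to $\hat\nu_{k',n+1}$ are at most $M(\log n)/n$. By Lemma
\ref{fano},
\begin{equation}\label{periodic}
T_n-T_{n+1}\ge\frac{F(k)}k-\frac{F(k')}{k'}-M\frac{(\log n)^2}n .
\end{equation}

Since $\mu$ is stationary, the increments $f_i=F(i+1)-F(i)$ are
nonincreasing, and so is $F(i)/i$. Since $X$ is not i.i.d., we can fix $r$
with $h_r<h_0$. As soon as $k\ge r$,
\[
\frac{F(k)}k-\frac{F(k')}{k'}\ge\frac{F(k)}k-\frac{F(k+1)}{k+1}
=\frac1{k(k+1)}\sum_{i=0}^{k-1}(f_i-f_k)\ge\frac{f_0-f_r}{2k^2}.
\]
By the ergodic theorem $f_0-f_r\to h_0-h_r$ almost surely. The last term of
(\ref{periodic}) is $o(k^{-2})$. The theorem follows with $c=(h_0-h_r)/4$.

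\section{Proof of Theorem \ref{example}}\label{sex}

We begin with a bound on the information which the past carries about a
block. It is the chi-square version of an estimate used by Johansson, \"Oberg
and Pollicott (2012). Let $P_k^x$ be the law of the next $k$ symbols
generated by a regular kernel after the history $x$, and put
$\Gamma_k=\sum_{m<k}\gamma_m^2$.

\begin{lemma}\label{chi}
If $x$ and $y$ agree in their last $r\ge0$ symbols, then
\[
\sum_{u\in A^k}\frac{P_k^x(u)^2}{P_k^y(u)}
\le\exp\Big(\sum_{m=r}^{r+k-1}\gamma_m^2\Big).
\]
For a stationary chain with this kernel, we have
$\sum_uP_k^x(u)^2/\nu_k(u)\le e^{\Gamma_k}$ for every $x$, and
$E_k\le\Gamma_k$.
\end{lemma}

\begin{proof}
If $x'$ and $y'$ agree in their last $m$ symbols, then
\[
\sum_a\frac{g(a|x')^2}{g(a|y')}
=1+\sum_ag(a|y')\left(\frac{g(a|x')}{g(a|y')}-1\right)^2\le1+\gamma_m^2 .
\]
Summing over $u_k,u_{k-1},\dots,u_1$ in turn gives the first bound. The
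second follows by convexity, because $\nu_k$ is a mixture of the laws
$P_k^y$. Finally $E_k$ is the average over $x$ of
$\sum_uP_k^x(u)\log(P_k^x(u)/\nu_k(u))$, and this sum is at most $\Gamma_k$
by Jensen's inequality.
\end{proof}

\medskip\noindent{\bf The parameters.}
Fix $0<\eps<1/4$ such that
\begin{equation}\label{eps}
\beta<2-2\eps,\qquad\mbox{and also }\ \beta<1-\eps\ \mbox{ if }\beta<1 .
\end{equation}
The chain is made of {\sl lines}, indexed by the integers $j\ge j_0$, where
$j_0$ is large. Put
\[
L_j=\lfloor\exp(j^{1/4})\rfloor,\qquad I_j=\{L_{j-1}+1,\dots,L_j\}.
\]
Then $L_{j+1}/L_j\to1$ and $|I_j|\sim L_jj^{-3/4}/4$. The {\sl weight} of
line $j$ is
\[
a_j=\begin{cases}
(\log2)^{-\beta}\big(L_j^{-2\beta}-L_{j+2}^{-2\beta}\big)^{1/2}
\asymp L_j^{-\beta}j^{-3/8},& j\mbox{ even},\\[2pt]
L_j^{-\eps},& j\mbox{ odd}.
\end{cases}
\]
Line $j$ consists of the {\sl channels} $(j,l)$ with {\sl level}
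$b_j\le l\le L_j$, where
\[
b_j=\lceil2\log_2(j^5/a_j)\rceil\asymp j^{1/4}\asymp\log L_j .
\]
Thus $j\le Ml^4$ for every channel $(j,l)$. To level $l$ we attach the
numbers
\[
p_l=l^{18}2^{-l/2},\qquad w_l=\lceil l^{-12}2^l\rceil,\qquad
v_l=w_1+\dots+w_l\le Ml^{-12}2^l .
\]
The choice of $b_j$ gives
\begin{equation}\label{bottom}
a_j\le Mb_j^{20}\,2^{-b_j/2}\qquad\mbox{and}\qquad p_{b_j}\le Ma_j .
\end{equation}
By Kraft's inequality there is a prefix-free code over $\{-1,1\}$ which gives
channel $(j,l)$ a word of length $r_{j,l}=\lceil\log_2(4j^2l^2)\rceil$. Note
that $2^{r_{j,l}}\le Ml^{10}$.

We take $j_0$ so large that $\sum_ja_j\le1/20$ and $b_j\le L_{j-1}<L_j$ for
all $j\ge j_0$. We also require that, from the lowest level in use onwards,
$p_l$ is decreasing, $p_l\le1/2$, $v_l+r_{j,l}\le2^l$ and
$\sum_ll^{-2+2\eps}\le1/4$.

\medskip\noindent{\bf The kernel.}
The alphabet is $A=\{-1,1\}^3$ and we write $X_t=(U_t,W_t,Z_t)$. The $U_t$
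will be independent fair signs. We use the convention $\sgn0=-1$. Let
\[
S_l(t)=\sum_{2^{l-1}<i<2^l}U_{t-i},
\]
a sum with an odd number of terms. Some channels carry a {\sl source}
$\eta_{j,l}(t)\in\{-1,1\}$.

$\bullet$ If $j$ is even and $l=L_j$, there is a {\sl fair} source
$\eta_{j,l}(t)=\sgn S_l(t)$.

$\bullet$ If $j$ is odd and $l\in I_j$, there is a {\sl rare} source
$\eta_{j,l}(t)=\sgn(S_l(t)-c_l)$. The threshold $c_l$ is chosen so that
\[
l^{-2+2\eps}\le\pi_l:=\P(\eta_{j,l}(t)=1)\le2l^{-2+2\eps}.
\]
This is possible when $j_0$ is large, since the atoms of $S_l(t)$ have mass
at most $M2^{-l/2}$.

On all other channels we set $\eta_{j,l}\equiv-1$. There is at most one
source of each level, so at any fixed time the sources are independent.

Channel $(j,l)$ is {\sl active} at time $t$ if $(U_{t-1},U_{t-2},\dots)$
begins with its code word. Let $\chi_{j,l}(t)$ be the indicator of this
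event. At most one channel is active at any time. The sign read from a
channel and the sign sent on it are
\[
d_{j,l}(t)=\sgn\sum_{i=t-w_l}^{t-1}\chi_{j,l}(i)W_i,\qquad
s_{j,l}(t)=\max\{\eta_{j,l}(t),\,d_{j,l+1}(t)\},
\]
where $d_{j,L_j+1}\equiv-1$. The output of line $j$ is $d_j=d_{j,b_j}$. Put
\[
\rho_t=\sum_{(j,l)}\chi_{j,l}(t)\,p_l\,s_{j,l}(t),\qquad
\Theta_t=\sum_ja_jd_j(t).
\]
These are functions of the history before time $t$, with $|\rho_t|\le1/2$ and
$|\Theta_t|\le1/20$. Let $\psi:[-1/10,1/10]\to(0,1/2)$ be the smooth function
defined by
\[
{\sf H}(\psi(\theta))=\tfrac12+\theta .
\]
The kernel $g$ is the following. Given the history, $U_t$, $W_t$ and $Z_t$
are independent, and equal $1$ with probabilities $1/2$, $(1+\rho_t)/2$ and
$\psi(\Theta_t)$ respectively.

To construct the chain, take an i.i.d.\ sequence of {\sl inputs}
$(U_t,V_t,V_t')$ with independent components, uniform on $\{-1,1\}$, $[-1,1]$
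and $[0,1]$ respectively. Consider the equations
\begin{equation}\label{update}
W_t=\sgn(\rho_t-V_t),\qquad Z_t=\sgn(\psi(\Theta_t)-V_t'),\qquad t\in\Z .
\end{equation}

\begin{lemma}\label{kernel}
The kernel $g$ is regular and satisfies (\ref{rate}). It has a unique
stationary chain, which is ergodic and not i.i.d.
\end{lemma}

\begin{proof}
Clearly $\inf g>0$. The product $\chi_{j,l}s_{j,l}$ depends only on the last
$2^{l+1}$ symbols, and $d_j$ only on the last $2^{b_j}$ symbols. There are at
most $Ml^4$ channels of level $l$. Using (\ref{bottom}) we get
\[
\gamma_m\le M\sum_{l:\,2^{l+1}>m}l^4\big(l^{18}+l^{20}\big)2^{-l/2},
\]
which implies (\ref{rate}).

The equations (\ref{update}) have exactly one solution for each sequence of
inputs. Indeed, $U$ determines the sources and the active channels. When no
channel is active, $W_t=\sgn(-V_t)$. In line $j$, the inputs determine $W$ at
the active times of $(j,L_j)$, hence $d_{j,L_j}$, hence $W$ at the active
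times of $(j,L_j-1)$, and so on down to level $b_j$. Once $W$ is known, so is
$Z$. The solution is a stationary chain with kernel $g$. It is a factor of an
i.i.d.\ process, and therefore ergodic.

Conversely, take any stationary chain with kernel $g$. Given the chain, draw
the $V_t$ and $V_t'$ independently and uniformly among the values compatible
with (\ref{update}). Conditionally on all the variables before time $t$, the
triple $(U_t,V_t,V_t')$ then has the law of an input. So the chain is the
same function of i.i.d.\ inputs as above, which proves uniqueness.

Finally, Pinsker's inequality applied to $W_0$ gives
\begin{equation}\label{Eone}
E_1\ge\tfrac12\Var(\rho_0)\ge\tfrac12\Var(|\rho_0|)\ge c_0>0 .
\end{equation}
For the last bound, fix two channels of line $j_0$. Each is active with
positive probability, and they give different values to $|\rho_0|$.
\end{proof}

\medskip\noindent{\bf The truncated chain.}
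Let $n$ be large, and put
\[
\lambda=\log_2n,\qquad \ell=\lfloor\lambda-(\log\lambda)^{50}\rfloor,\qquad
{\cal G}=\{j\mbox{ even}:L_j>\ell\},\qquad J=\min{\cal G}.
\]
Then $L_J\sim\lambda$ and $J\sim(\log\lambda)^4$, so that
\begin{equation}\label{amax}
\max_{j\in{\cal G}}a_j\le M\lambda^{-\beta}(\log\lambda)^{-3/2}.
\end{equation}

For $|\theta|\le1/20$ we modify the kernel in three ways. On every channel of
level $l>\ell$ we replace $p_l$ by $0$ and $d_{j,l}$ by $-1$. We omit the
lines $j\in{\cal G}$ from the sum defining $\Theta_t$. We add $\theta$ to the
argument of $\psi$. The modified quantities are denoted by $\tilde s_{j,l}$,
$\tilde d_{j,l}$, $\tilde\rho_t$, $\tilde\Theta_t$ and $\tilde W_t$, and none
of them depends on $\theta$. Let $\tilde X^\theta$ be the stationary chain
built from the modified kernel with the same inputs as $X$. We write
$\tilde H_k(\theta)$, $\tilde h(\theta)$, $\tilde E_k(\theta)$ and
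$\hat H_{k,n}(\theta)$ for its entropies.

The proof of Lemma \ref{kernel} shows that (\ref{rate}) and (\ref{Eone}) hold
for $\tilde X^\theta$, uniformly in $\theta$ and in large $n$. With Lemma
\ref{chi} this gives
\begin{equation}\label{Ebounds}
c_0\le\tilde E_k(\theta)\le\tilde\Gamma_k\le M(\log2k)^{49},\qquad k\ge1,
\end{equation}
where $\tilde\Gamma_k$ is the sum $\Gamma_k$ for the modified kernel. The
recursion in that proof also shows two further facts. The lines with
$L_j\le\ell$ behave identically in $X$ and in $\tilde X^\theta$. Moreover,
since $v_\ell+2^\ell\le2^{\ell+1}$, the symbol $\tilde X_t^\theta$ depends
only on the inputs at times in $[t-2^{\ell+1},t]$. The modified kernel itself
depends only on the last $2^{\ell+1}$ values of $(U,\tilde W)$.

We now show that each line transmits the maximum of its sources. Put
\[
\xi_{j,l}(t)=\max_{l\le i\le L_j}\eta_{j,i}(t),\qquad
\tilde\xi_{j,l}(t)=\max_{l\le i\le\min(\ell,L_j)}\eta_{j,i}(t),
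\]
with $\max\emptyset=-1$. Write $\xi_j=\xi_{j,b_j}$ and
$\tilde\xi_j=\tilde\xi_{j,b_j}$.

\begin{lemma}\label{slow}
For every integer $w\ge1$, the probability that a source of level $l$ is not
constant on $[0,w]$ is at most $M(w2^{-l})^{1/3}$.
\end{lemma}

\begin{proof}
Let $x=w^{1/3}2^{l/6}\ge1$. The probability that $S_l(0)$ lies within
distance $x$ of the threshold is at most $Mx2^{-l/2}$. The process
$S_l(t)-S_l(0)$ is a difference of two simple random walks. By Kolmogorov's
inequality, its modulus reaches $x$ on $[0,w]$ with probability at most
$8w/x^2$. Adding the two bounds gives the result.
\end{proof}

\begin{lemma}\label{relay}
For each $j$ and $t$, the following holds with probability at least
$1-ML_j^{-3}$:
\begin{equation}\label{correct}
\begin{array}{lll}
d_j(t)=\xi_j(t),& s_{j,l}(t)=\xi_{j,l}(t)&\mbox{for }b_j\le l\le L_j,\\[2pt]
\tilde d_j(t)=\tilde\xi_j(t),&\tilde s_{j,l}(t)=\tilde\xi_{j,l}(t)
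&\mbox{for }b_j\le l\le\min(\ell,L_j).
\end{array}
\end{equation}
\end{lemma}

\begin{proof}
By stationarity it is enough to consider time $0$. We introduce two events.

(a) Each $\eta_{j,l}$ is constant on $[-v_l,0]$.

(b) For each level $l$ of the line, each $t\in[-v_{l-1},0]$ and each
$\zeta=\pm1$,
\[
\sum_{i=t-w_l}^{t-1}\zeta\,\chi_{j,l}(i)\,\sgn(\zeta p_l-V_i)>0 .
\]

By Lemma \ref{slow}, (a) fails with probability at most
$M\sum_{l\in I_j}l^{-4}\le ML_j^{-3}$.

Write $r=r_{j,l}$. The terms of the sum in (b) lie in $[-1,1]$ and have mean
$2^{-r}p_l$. Those whose indices belong to one residue class modulo $r$ are
independent. We apply Hoeffding's inequality in each class. The probability
that the sum is not positive is then at most
\[
r\exp\left(-\tfrac12\lfloor w_l/r\rfloor\,2^{-2r}p_l^2\right)
\le r\exp\left(-\frac{l^4}{M\log l}\right).
\]
Summing over $t$, $\zeta$ and $l$, we see that (b) fails with probability at
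most $M\sum_{l\ge b_j}e^{-l^2}$. This is at most $ML_j^{-3}$, because
$b_j\asymp\log L_j$.

Suppose that (a) and (b) hold. Assume that $d_{j,l+1}$ equals
$\xi_{j,l+1}(0)$ on $[-v_l,0]$, which is true for $l=L_j$. By (a), $s_{j,l}$
equals $\zeta:=\xi_{j,l}(0)$ on $[-v_l,0]$. So $W_i=\sgn(\zeta p_l-V_i)$ at
the times $i\in[-v_l,0]$ at which $(j,l)$ is active. By (b), $d_{j,l}$ equals
$\zeta$ on $[-v_{l-1},0]$. Downward induction on $l$ gives the first row of
(\ref{correct}). The same induction, started at level $\min(\ell,L_j)$, gives
the second row. If $b_j>\ell$, the second row holds by definition.
\end{proof}

\medskip\noindent{\bf The decomposition.}
The Gaussian term is
\[
\Delta_n=\sum_{j\in{\cal G}}a_j\,\eta_{j,L_j}(-n).
\]
It is a weighted sum of independent fair signs, with variance
$(L_J\log2)^{-2\beta}\sim(\log n)^{-2\beta}$. By (\ref{amax}) and Lindeberg's
theorem,
\begin{equation}\label{gauss}
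(\log n)^\beta\Delta_n\stackrel{\cal D}{\to}{\cal N}(0,1).
\end{equation}
Note that $|\Delta_n|\le1/20$. Since $2^{\ell+1}<n$, the variable $\Delta_n$
is independent of the inputs which determine
$\tilde X_1^\theta,\dots,\tilde X_n^\theta$.

With $k=k(n)$, we write
\begin{equation}\label{decomp}
T_{k,n}=\Delta_n+D_1(n)+D_2(n)+D_3(n)+D_4(n),
\end{equation}
where
\begin{align*}
D_1(n)&=\frac{\hat H_{k,n}-\hat H_{k,n}(\Delta_n)}k, &
D_2(n)&=\frac{\hat H_{k,n}(\Delta_n)-\tilde H_k(\Delta_n)}k,\\
D_3(n)&=\frac{\tilde H_k(\Delta_n)-\tilde H_k(0)}k-\Delta_n, &
D_4(n)&=\frac{\tilde H_k(0)}k-h .
\end{align*}
In the next three lemmas we assume only that, for large $n$ and some
$\alpha<1/\log|A|$,
\begin{equation}\label{range}
k(n)\le\alpha\log n,\qquad\mbox{and that}\quad k(n)\to\infty .
\end{equation}

\begin{lemma}\label{d1}
Under (\ref{range}), $\lambda^\beta D_1(n)\to0$ in probability.
\end{lemma}

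\begin{proof}
Let $\ell'=\lceil\lambda+\log\lambda\rceil$. Let $B$ be the event that all
sources of level greater than $\ell'$ are constant on $[-n,n]$, and that the
rare ones among them equal $-1$ there. By Lemma \ref{slow},
\[
\P(B^c)\le M\sum_{l>\ell'}\left((n2^{-l})^{1/3}+l^{-2+2\eps}\right)\to0 .
\]
For $1\le t\le n$, let $N_t$ be the event that (\ref{correct}) fails for some
line with $L_j>\ell$, or that some rare source with level in $(\ell,\ell']$
equals $1$ at time $t$. The $L_j$ are distinct integers, so Lemma \ref{relay}
gives
\[
\P(N_t)\le M\lambda^{-2}+M(\log\lambda)^{50}\lambda^{-2+2\eps}.
\]

On $B\setminus N_t$ all rare sources of level greater than $\ell$ equal $-1$
at time $t$. Hence every line $j\notin{\cal G}$ satisfies
$d_j(t)=\tilde d_j(t)$, and $s_{j,l}(t)=\tilde s_{j,l}(t)$ for $l\le\ell$.
For large $n$ we have $L_{J+2}>\ell'$, because
$L_{J+2}-L_J\asymp\lambda(\log\lambda)^{-3}$. So on the same event
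$d_j(t)=\eta_{j,L_j}(-n)$ for all $j\in{\cal G}\setminus\{J\}$. As at most
one channel is active, we obtain on $B\setminus N_t$
\[
|\Theta_t-\tilde\Theta_t-\Delta_n|\le2a_J,\qquad
|\rho_t-\tilde\rho_t|\le p_\ell+2\sup_{j\in{\cal G}}p_{b_j}.
\]
These events and variables are functions of $U$ and $(V_i)_{i<t}$, so they
are independent of $(V_t,V_t')$. Using (\ref{update}), (\ref{bottom}),
(\ref{amax}) and (\ref{eps}), we conclude that
\[
\P\big(B,\ X_t\ne\tilde X_t^{\Delta_n}\big)
\le M\lambda^{-\beta}(\log\lambda)^{-3/2},\qquad 1\le t\le n .
\]
Lemma \ref{fano} and Jensen's inequality now give
\[
\E\big[|D_1(n)|{\bf 1}_B\big]
\le\omega\big(M\lambda^{-\beta}(\log\lambda)^{-3/2}\big)
\le M\lambda^{-\beta}(\log\lambda)^{-1/2}.\qedhere
\]
\end{proof}

The range of dependence of the truncated chain is almost as large as $n$. The
next lemma holds nevertheless, because the past carries little information
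about a block.

\begin{lemma}\label{d2}
Under (\ref{range}), $\lambda^\beta D_2(n)\to0$ in probability.
\end{lemma}

\begin{proof}
Fix $\theta$. Let $\mu$ be the $k$-marginal of $\tilde X^\theta$ and
$\hat\mu$ its empirical version. On functions on $A^k$ we use the Euclidean
norm $\|f\|^2=\sum_uf(u)^2/\mu(u)$, which dominates the $\ell^1$ norm. Let
$Y_t$ be the point mass at the block of $\tilde X^\theta$ starting at time
$t$. Let $P_t$ be the conditional law of this block given the symbols before
time $t$. With $N=n-k+1$,
\[
\hat\mu-\mu=\frac1N\sum_{t=1}^N(Y_t-P_t)+\frac1N\sum_{t=1}^N(P_t-\mu).
\]
In the first sum, terms at distance at least $k$ are orthogonal, and
$\E\|Y_t-P_t\|^2\le\E\|Y_t\|^2=|A|^k$. In the second sum the terms are
centered, and $\E\|P_t-\mu\|^2\le e^{\tilde\Gamma_k}$ by Lemma \ref{chi}.
Terms at distance greater than $2^{\ell+2}$ are independent, since $P_t$
depends only on the inputs at times in $[t-2^{\ell+2},t-1]$. Therefore
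\[
\E\|\hat\mu-\mu\|^2\le M\,\frac{k|A|^k+2^\ell e^{\tilde\Gamma_k}}n
\le M\lambda^{-6}.
\]
The last step uses (\ref{range}), the bound
$2^\ell/n\le2^{-(\log\lambda)^{50}}$, and the bound
$\tilde\Gamma_k\le M(\log\lambda)^{49}$. The estimate is uniform in $\theta$.
We condition on $\Delta_n$ and apply Lemma \ref{fano} and Jensen's inequality
to get $\E|D_2(n)|\le\omega(M\lambda^{-3})=o(\lambda^{-2})$.
\end{proof}

By the definition of $\psi$, the entropies of the two chains are
\begin{equation}\label{entropies}
\begin{aligned}
h&=\log2+\E\,{\sf H}\big(\tfrac{1+\rho_0}2\big)+\tfrac12+\E\,\Theta_0,\\
\tilde h(\theta)&=\log2+\E\,{\sf H}\big(\tfrac{1+\tilde\rho_0}2\big)
+\tfrac12+\E\,\tilde\Theta_0+\theta .
\end{aligned}
\end{equation}

\begin{lemma}\label{d3}
Under (\ref{range}), $\lambda^\beta D_3(n)\to0$ in probability.
\end{lemma}

\begin{proof}
By (\ref{entropies}), $kD_3(n)=\tilde E_k(\Delta_n)-\tilde E_k(0)$. Let $y$
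denote the last $2^{\ell+1}$ values of $(U,\tilde W)$ before time $1$. Its
law $Q$ does not depend on $\theta$. Let $P_\theta^y$ be the conditional law
of the next $k$ symbols, and let $\mu_\theta=\sum_yQ(y)P_\theta^y$. Then
\[
\tilde E_k(\theta)=\sum_{y,u}Q(y)P_\theta^y(u)\Lambda(y,u),\qquad
\Lambda(y,u)=\log\frac{P_\theta^y(u)}{\mu_\theta(u)} .
\]
We differentiate this finite sum. The derivative of $\Lambda$ has mean zero,
because $P_\theta^y$ and $\mu_\theta$ have total mass one. Thus
\[
\frac{d}{d\theta}\tilde E_k(\theta)=\E[\Sigma\Lambda],\qquad
\Sigma(y,u)=\frac{\partial}{\partial\theta}\log P_\theta^y(u).
\]
The variable $\Sigma$ is a sum of $k$ uniformly bounded martingale
differences, so $\E\Sigma^2\le Mk$. We have $\E e^{-\Lambda}=1$, and
$\E e^{\Lambda}\le e^{\tilde\Gamma_k}$ by Lemma \ref{chi}. Hence
$\P(|\Lambda|>\tilde\Gamma_k+x)\le2e^{-x}$ for $x\ge0$, and
$(\E\Lambda^2)^{1/2}\le\tilde\Gamma_k+2$. The Cauchy--Schwarz inequality and
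(\ref{Ebounds}) give
\[
|D_3(n)|\le M|\Delta_n|\,k^{-1/2}(\log2k)^{49}.
\]
Since $k\to\infty$, the lemma follows from (\ref{gauss}).
\end{proof}

The remaining term is deterministic. It is the difference between the bias
and the entropy deficit of a typical sample:
\begin{equation}\label{D4}
D_4(n)=\frac{\tilde E_k(0)}k-\delta_n,\qquad\delta_n=h-\tilde h(0).
\end{equation}

\begin{lemma}\label{deficit}
For large $n$ we have $\delta_n\asymp\lambda^{-1+\eps}$.
\end{lemma}

\begin{proof}
We use (\ref{entropies}). The value of ${\sf H}((1+\rho)/2)$ depends only on
$|\rho|$. We have $|\rho_0|=|\tilde\rho_0|$ unless a channel of level greater
than $\ell$ is active, and in that case both are at most $p_\ell$. Hence
$\delta_n=\E\,\Theta_0-\E\,\tilde\Theta_0+O(p_\ell^2)$.

The lines with $L_j\le\ell$ cancel in this difference. For the others, Lemma
\ref{relay} allows us to replace $d_j,\tilde d_j$ by $\xi_j,\tilde\xi_j$ with
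a total error $O(\lambda^{-2})$. For even $j$ we have $\E\,\xi_j(0)=0$.
Therefore
\[
\delta_n=2\sum_{j\ {\rm odd},\ L_j>\ell}a_j\,
\P\big(\xi_j(0)=1,\ \tilde\xi_j(0)=-1\big)+O(\lambda^{-2}).
\]
The sources are independent at time $0$, and $\sum_l\pi_l\le1/2$. So the
probability in this sum lies between $1/2$ and $1$ times
$\sum_{l\in I_j,\,l>\ell}\pi_l$. For odd $j$ and $l\in I_j$ we have
$a_j\pi_l\asymp l^{-2+\eps}$. The sums of $l^{-2+\eps}$ over $I_j$ and over
$I_{j+1}$ are asymptotically equivalent, and $L_{j+1}/L_j\to1$. Thus the odd
lines contribute an amount of the order of
$\sum_{l>\ell}l^{-2+\eps}\asymp\lambda^{-1+\eps}$.
\end{proof}

By (\ref{gauss}), (\ref{decomp}) and Lemmas \ref{d1}, \ref{d2} and \ref{d3},
the convergence (\ref{cltex}) holds for every sequence which satisfies
(\ref{range}) and $D_4(n)=o(\lambda^{-\beta})$.

For the first item of the theorem we choose, for large $n$,
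\[
k(n)=\min\{k\ge1:\ \tilde E_k(0)\le k\delta_n\}.
\]
By (\ref{Ebounds}) and Lemma \ref{deficit}, eventually
\[
\lambda^{1-\eps}/M\le k(n)\le\lambda^{1-\eps/2}.
\]
In particular $k(n)=o(\log n)$ and (\ref{range}) holds. With $k=k(n)$,
minimality gives
\[
(k-1)\delta_n<\tilde E_{k-1}(0)\le\tilde E_k(0)\le k\delta_n .
\]
Hence $|D_4(n)|\le\delta_n/k\le M\lambda^{-2+2\eps}$, which is
$o(\lambda^{-\beta})$ by (\ref{eps}).

For the second item, let $\beta<1$ and
$(\log n)^{\beta'}\le k(n)\le\alpha\log n$. The two terms of (\ref{D4}) are
now separately negligible:
\[
|D_4(n)|\le M(\log\lambda)^{49}\lambda^{-\beta'}+M\lambda^{-1+\eps}
=o(\lambda^{-\beta}).
\]
Theorem \ref{example} is proved.

\section{Proof of Theorem \ref{negative}}\label{sneg}

Write $T_n=T_{k(n),n}$. Suppose that $X$ is ergodic and that (\ref{clt})
holds. Then (\ref{signs}) is satisfied and $\P(T_n\le0)\to1/2$. By Theorem
\ref{jump},
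\[
\liminf_{n\in{\cal J}}\
\P\left(q(n+1)T_{n+1}\le-c\,\frac{q(n+1)}{k(n)^2}\right)\ge\frac12 .
\]
In view of (\ref{clt}), this forces $q(n+1)/k(n)^2\to0$ along $\cal J$. Since
$k(n)\le(\log n)/h$, the first item follows.

For the second item we show that a $\phi$-mixing process has fluctuations
much smaller than the jumps of Theorem \ref{jump}. No rate of mixing is
needed.

\begin{lemma}\label{variance}
If $X$ is stationary and $\phi$-mixing, there is a constant $M$ such that
$\Var F(X_1^n)\le Mn^{3/2}$ for every $n$ and every $F:A^n\to\R$ which is
$1$-Lipschitz for the Hamming distance.
\end{lemma}

\begin{proof}
Let $\cal P$ be the family of the laws of $X_1^\infty$ conditioned on an
event in $\sigma(X_{-\infty}^0)$ of positive probability. Let $\sigma(n)$ be
the supremum of the standard deviations of $1$-Lipschitz functions on $A^n$
under laws in $\cal P$. It is finite and nondecreasing in $n$.

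Suppose that two bounded random variables differ with probability at most
$\tau<1$, and let $D$ be their difference. Then $(\E D)^2\le\tau\,\E D^2$,
and so $(\E D)^2\le\frac\tau{1-\tau}\Var D$. Put $\kappa=2^{1/4}-1$ and fix
$m$ such that $\tau=2\phi(m)$ satisfies $\tau<1$ and
$2\sqrt{\tau/(1-\tau)}\le\kappa$.

Any two laws $P,Q\in{\cal P}$ can be coupled so that all coordinates after
the $m$-th agree with probability at least $1-\tau$. Replacing the first
$\min(m,n)$ arguments of a $1$-Lipschitz function $F$ on $A^n$ by a fixed
symbol changes it by at most $m$. We apply the previous remark to the
resulting function and obtain
\begin{equation}\label{means}
|\E_PF-\E_QF|\le2m+\kappa\,\sigma(n).
\end{equation}

Now let $F(u,u')$ be $1$-Lipschitz on $A^n\times A^n$, and let
$P\in{\cal P}$. By stationarity, the conditional law $P^u$ of
$X_{n+1}^\infty$ given $X_1^n=u$ belongs to $\cal P$. So the conditional
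variance of $F$ given $u$ is at most $\sigma(n)^2$. By (\ref{means}), the
conditional mean $\E_{P^u}F(u,\cdot)$ is within $2m+\kappa\sigma(n)$ of the
$1$-Lipschitz function $u\mapsto\E_PF(u,\cdot)$. Therefore
\[
\sigma(2n)^2\le\sigma(n)^2+\big((1+\kappa)\sigma(n)+2m\big)^2,
\]
and so $\sigma(2n)\le2^{3/4}\sigma(n)+3m$. Iteration and monotonicity give
$\sigma(n)\le Mn^{3/4}$.
\end{proof}

Let $X$ be $\phi$-mixing, and hence ergodic, and suppose that (\ref{clt})
holds. By Theorem \ref{jump}, $k(n)\le(\log n)/h$ for large $n$. By Lemma
\ref{fano}, $T_n$ is then a Lipschitz function of the sample, with constant
$\omega(2/n)\le M(\log n)/n$. Lemma \ref{variance} gives
$\Var T_n\le Mn^{-1/2}(\log n)^2$. Hence
\[
(\log n)^2(T_n-\E T_n)\to0\quad\mbox{in probability}.
\]
Each sign of $T_n$ has probability tending to $1/2$, so
$(\log n)^2\,\E T_n\to0$ as well. Thus $(\log n)^2T_n\to0$ in probability.
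But by Theorem \ref{jump}, $(\log n)^2(T_n-T_{n+1})\ge ch^2$ with probability
tending to one along $\cal J$. This contradiction proves the second item.

The third item reduces to the second by the following lemma.

\begin{lemma}
A stationary chain with a regular kernel and $\sum_m\gamma_m^2<\infty$ is
$\phi$-mixing.
\end{lemma}

\begin{proof}
Suppose that two histories agree in their last $r$ symbols. We let
$k\to\infty$ in Lemma \ref{chi} and use the Cauchy--Schwarz inequality. The
laws of the two entire futures are then at total variation distance at most
\[
\tau_r=\Big(\exp\Big(\sum_{m\ge r}\gamma_m^2\Big)-1\Big)^{1/2}.
\]
Starting from two arbitrary histories, run the two chains independently, in
blocks of length $r$, until they produce the same block. At each attempt this
has conditional probability at least $(\inf g)^r$. After the first success,
use a maximal coupling of the entire futures. This gives
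\[
\phi(Nr)\le\big(1-(\inf g)^r\big)^N+\tau_r .
\]
Since $\phi$ is nonincreasing, it remains to let $N\to\infty$ and then
$r\to\infty$.
\end{proof}

This completes the proof of Theorem \ref{negative}.

\end{document}
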